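# ON THE PRICE OF MAKING A DENSITY ESTIMATOR BONA FIDE UNDER WASSERSTEIN LOSS

Claude

*Autonomous unpublished manuscript*

A density estimate with negative values can be replaced by a bona fide density without increasing its $L_1$ or $L_2$ error. We study the same question for the Wasserstein distance of order one, for estimates with total mass one and a finite first absolute moment. On a complete separable metric space, a correction without loss always exists if and only if every finitely supported distribution has a median in its support. This holds on the line and fails in the plane. In Euclidean space of any dimension there is a correction which does not increase the $L_1$ error and multiplies the Wasserstein error by at most $1.4143$, for each sample and each true density with a finite first moment. No factor below $\sqrt2=1.4142\ldots$ is valid in all dimensions, even for the minimax risk. The existence proof is by duality and does not give a fast algorithm.

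*Key words and phrases.* Nonparametric density estimation, bona fide estimator, Wasserstein distance, finite sample risk, Lipschitz extension.

## 1. Introduction

Higher order kernel, orthogonal series and wavelet estimators obtain their fast rates of convergence at the cost of taking negative values. Suppose that such an estimate has to be replaced by a bona fide density, that is, a nonnegative function with integral one. Must any accuracy be given up? The answer depends on the loss. The known results are as follows.

(1) For weighted integrated square error, Gajek (1986) computed the projection onto the set of densities and proved that it is at least as accurate as the original estimate, for each sample and each true density. Glad, Hjort and Ushakov (2003) treated the unweighted error on unbounded supports. Hall and Murison (1993) studied corrections asymptotically.

(2) For the $L_1$ error, the normalized positive part has the same property [Devroye and Györfi (1985); see also Kałuszka (1998)].

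(3) On an interval, the Wasserstein distance is the $L_1$ distance between distribution functions. Monotone rearrangement does not increase this error [Chernozhukov, Fernández-Val and Galichon (2009)].

(4) For Wasserstein loss in several dimensions, the usual correction is a nearest probability measure in the transport norm or a related norm. See Niles-Weed and Berthet (2022) for wavelet estimators, and Boedihardjo, Strohmer and Vershynin (2024) for private estimators. The triangle inequality shows that the error in that norm is at most doubled. As far as we know, no better general guarantee has been given.

The factor 2 in (4) does not affect rates of convergence. It does, however, leave Gajek's question unanswered, since that question concerns a fixed sample size. None of the standard devices removes the factor. Nearest-point projection can come arbitrarily close to doubling the Wasserstein error, and the corrections in (1) and (2) can multiply it by an arbitrarily large number (Remark 3).

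In this paper we first characterize the complete separable metric spaces on which a correction without loss always exists. Euclidean spaces of dimension at least two are not among them. We then show that the price in Euclidean space stays well below 2, and we locate the best dimension-free factor between $\sqrt2$ and $1.4143$. We do not prove that it equals $\sqrt2$, and we do not determine the best factor for a fixed dimension $d\ge2$.

In the language of Banach spaces, correction without loss is a problem of coapproximation; compare the optimal sets of Beauzamy and Maurey (1977). Our proofs start from a dual problem about families of Lipschitz functions with a prescribed average. Families of this kind also occur in the duality for Wasserstein medians of Carlier, Chenchene and Eichinger (2024).

## 2. The main results

Let $(S,\rho)$ be a complete separable metric space. Denote by $\mathscr M$ the set of finite signed Borel measures $\mu$ with $\mu(S)=1$ and $\int\rho(t_0,t)\,|\mu|(dt)<\infty$ for some $t_0\in S$. Let $\mathscr P$ be the set of probability measures in $\mathscr M$, and write $\mu=\mu^+-\mu^-$ for the Jordan decomposition. For $\mu,\nu\in\mathscr M$ put

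$$W(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

The Kantorovich–Rubinstein theorem states that, for two nonnegative measures with equal finite mass and finite first moments, this supremum is the minimum of $\int\rho\,d\pi$ over their couplings $\pi$ [Villani (2009), Chapters 4 and 5]. Thus on $\mathscr P$ it is the Wasserstein distance of order one.

**THEOREM 1.** *The following conditions are equivalent.*

(i) *For every $\mu\in\mathscr M$ there is $\nu\in\mathscr P$ such that $W(\nu,P)\le W(\mu,P)$ for all $P\in\mathscr P$.*

(ii) *Condition* (i) *holds with the additional requirement $\nu\le\mu^+$.*

(iii) *For all $N\ge1$, all points $a_1,\ldots,a_N,x\in S$ and all positive weights $w_1,\ldots,w_N$,*

$$\min_j\sum_i w_i\,\rho(a_i,a_j)\le\sum_i w_i\,\rho(a_i,x). \tag{1}$$

REMARK 1. Condition (iii) holds on the line with $\rho(s,t)=\omega(|s-t|)$, where $\omega$ is continuous, concave, nondecreasing and vanishes only at 0. Indeed, the right-hand side of (1) is concave in $x$ between consecutive points $a_i$, and it does not decrease as $x$ moves away from their range. This covers the ordinary Wasserstein distance, the bounded Lipschitz distance and the distances dual to Hölder classes of exponent at most one. The same argument works on the circle with arc length. Condition (iii) also holds in every ultrametric space: take the $a_j$ nearest to $x$. It fails in the Euclidean plane, as is shown by the vertices and the center of an equilateral triangle.

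Now let $S=\mathbb R^d$ with the Euclidean metric, and identify functions with the measures they define. Let

$$\mathscr F^1=\Big\{g:\ \int(1+|t|)\,|g(t)|\,dt<\infty,\ \int g(t)\,dt=1\Big\},$$

regarded as a subset of the Banach space $L_1((1+|t|)\,dt)$. Let $\mathscr F^*$ be the set of its nonnegative members. An estimator is a Borel map $x^n\mapsto\hat f(\cdot,x^n)\in\mathscr F^1$ of the sample $x^n=(x_1,\ldots,x_n)$. It is bona fide if its values lie in $\mathscr F^*$. Its risk, for independent observations with density $f\in\mathscr F^*$, is

$$R(\hat f,f)=E_f\,W(\hat f,f).$$

Finally, let $\gamma_d$ be the mean distance between two independent uniform points on the unit sphere of $\mathbb R^d$. Then $\gamma_2=4/\pi$, $\gamma_3=4/3$, and $\gamma_d>1$ for all $d\ge2$. Moreover $\gamma_d\to\sqrt2$, since the inner product of the two points tends to zero in probability.

Our main result is the following.

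**THEOREM 2.** *Let $c_0=[2/(1-10^{-4})]^{1/2}<1.4143$.*

(i) *For every $d$ there is a Borel map $\hat f\mapsto f^*$ from $\mathscr F^1$ to $\mathscr F^*$ such that $f^*\le\max(0,\hat f)$ and, for all $f\in\mathscr F^*$,*

$$W(f^*,f)\le c_0\,W(\hat f,f),\qquad \int|f^*-f|\le\int|\hat f-f|. \tag{2}$$

(ii) *For every $d\ge2$, $n\ge1$ and $\varepsilon>0$ there are a class $\mathscr F_0$ of smooth, compactly supported densities and an estimator $\hat f$, with constant positive risk on $\mathscr F_0$, such that every bona fide estimator $\bar f$ satisfies*

$$\sup_{f\in\mathscr F_0}R(\bar f,f)\ge(\gamma_d-\varepsilon)\sup_{f\in\mathscr F_0}R(\hat f,f). \tag{3}$$

REMARK 2. The correction depends on the sample only through $\hat f$, and (2) holds for each sample. Hence, for every subclass of $\mathscr F^*$ and every $n$, the minimax risk of bona fide estimators is at most $c_0$ times the unrestricted minimax risk. The same is true of Bayes risks. By (ii), the smallest factor valid for minimax risks in all dimensions lies in $[\sqrt2,\,1.4143)$. The classes in (ii) are small perturbations of one density and depend on $n$. We make no claim about asymptotic constants over a fixed smoothness class.

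REMARK 3. The standard corrections do not satisfy (2), even on the line. The probability measure nearest to $\mu=\delta_{-1}-\delta_0+\delta_{1+\varepsilon}$ is $\delta_{1+\varepsilon}$. If $P=\delta_{-1}$, projection raises the error from $1+\varepsilon$ to $2+\varepsilon$.

Next, let $K$ be the uniform density on $[0,\varepsilon/2]$, with $\varepsilon$ small, and put

$$\hat f=K(\cdot-\varepsilon)+\tfrac12K(\cdot-1)-\tfrac12K,\qquad f=\tfrac12K(\cdot-\varepsilon)+\tfrac12K(\cdot-1).$$

Then $W(\hat f,f)=\varepsilon/2$. The $L_2$ projection has error $(1-\varepsilon)/4$, and the normalized positive part has error $(1-\varepsilon)/6$.

REMARK 4. The Euclidean metric is essential in Theorem 2(i). With the $\ell_1$ metric on $\mathbb R^d$, no correction of signed measures achieves a factor below $2-1/d$. To see this, let $a_1,\ldots,a_N$, $N=2d$, be the coordinate vectors and their negatives. Let $\mu=(\sum_j\delta_{a_j}-\delta_0)/(N-1)$, and let $P_i$ be uniform on $A_i=\{a_j:j\ne i\}$. Then $W(\mu,P_i)=1/(N-1)$. The $a_j$ are at mutual distance 2, so $\sum_i\operatorname{dist}(t,A_i)\ge2$ for all $t$. Therefore $\sum_iW(\nu,P_i)\ge2$ for every $\nu\in\mathscr P$.

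## 3. Proof of Theorem 1

The two lemmas of this section are used for both theorems. By an *$L$-family* we mean a finite collection $\varphi=(\varphi_1,\ldots,\varphi_N)$ of $L$-Lipschitz functions, together with positive weights $w_i$ summing to one. Its mean is $\bar\varphi=\sum_iw_i\varphi_i$. Families that are compared carry the same weights, and inequalities between them hold for each $i$.

Let $c\ge1$. We say that $S$ has property $B(c)$ if, for every 1-family $\varphi$ on $S$ and every finite $X\subset S$, there is a $c$-family $\psi$ on $X$ such that

$$\bar\psi=0,\qquad \psi\ge\varphi\ \text{ where }\bar\varphi\le0,\qquad \psi\le\varphi\ \text{ where }\bar\varphi\ge0. \tag{4}$$

**LEMMA 1.** *If $S$ has property $B(c)$, then for every $\mu\in\mathscr M$ there is $\nu\in\mathscr P$ with $\nu\le\mu^+$ and $W(\nu,P)\le c\,W(\mu,P)$ for all $P\in\mathscr P$.*

PROOF. Condition (4) implies $|\psi_i-\varphi_i|\le|\bar\varphi|/w_i$. Each requirement on $\psi$ is closed and involves at most two points. By Tychonoff's theorem, $\psi$ may therefore be taken to be defined on all of $S$.

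We may assume that $\mu^+(S)>1$, since otherwise $\nu=\mu$ will do. Put $\mathscr C=\{\nu\in\mathscr P:\nu\le\mu^+\}$.

It is enough to consider $P\in\mathscr C$. Indeed, for any $P\in\mathscr P$ take an optimal coupling of $\mu^+$ with $P+\mu^-$. Its cost is $W(\mu,P)$. Split it into two nonnegative parts with second marginals $P$ and $\mu^-$, and let $P'$ be the first marginal of the first part. Then $P'\in\mathscr C$ and

$$W(P',P)+W(\mu,P')\le W(\mu,P).$$

Thus the required inequality for $P'$ implies the one for $P$.

We now seek $\nu\in\mathscr C$ such that $\int\varphi\,d(P-\nu)\le c\,W(\mu,P)$ for all $P\in\mathscr C$ and all 1-Lipschitz functions $\varphi$. Through $\nu\mapsto d\nu/d\mu^+$, the set $\mathscr C$ is a weak* compact convex subset of $L_\infty(\mu^+)$. Each of these inequalities is affine and weak* closed. If they have no common solution, then finitely many of them have none. Separation in finite dimensions then gives a 1-family $\varphi$ and measures $P_i\in\mathscr C$ with

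$$\sum_iw_i\int\varphi_i\,dP_i-\int\bar\varphi\,d\nu>c\sum_iw_iW(\mu,P_i)\qquad\text{for all }\nu\in\mathscr C. \tag{5}$$

After subtracting a common constant from the $\varphi_i$, we may assume that $\mu^+\{\bar\varphi>0\}\le1\le\mu^+\{\bar\varphi\ge0\}$. Then some $\nu\in\mathscr C$ satisfies $\int\bar\varphi\,d\nu=\int\bar\varphi^+\,d\mu^+$, where $\bar\varphi^+=\max(0,\bar\varphi)$. Take $\psi$ as in (4). Since $P_i\le\mu^+$,

$$\sum_iw_i\int(\varphi_i-\psi_i)\,dP_i\le\sum_iw_i\int(\varphi_i-\psi_i)^+\,d\mu^+=\int\bar\varphi^+\,d\mu^+.$$

For this $\nu$, the left-hand side of (5) is therefore at most

$$\sum_iw_i\int\psi_i\,dP_i=\sum_iw_i\int\psi_i\,d(P_i-\mu)\le c\sum_iw_iW(\mu,P_i).$$

This contradicts (5). □

**LEMMA 2.** *Let $\varphi$ be a 1-family on a nonempty finite set $X$. There is a 1-family $\chi\ge\varphi$ on $X$, with $\bar\chi\le\bar\varphi^+$, such that $A=\{a\in X:\bar\chi(a)\ge0\}$ is nonempty and*

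$$\chi_i(x)=\min_{a\in A}\,[\chi_i(a)+\rho(x,a)]\qquad\text{for all }i\text{ and all }x\in X. \tag{6}$$

PROOF. The 1-families with $\chi\ge\varphi$ and $\bar\chi\le\bar\varphi^+$ form a nonempty compact set. Choose one which maximizes $\sum_x\bar\chi(x)$. Fix $i$ and $x$, and let

$$T=\{y\in X:\chi_i(x)=\chi_i(y)+\rho(x,y)\}.$$

This set contains $x$. If $y\in T$ and $\chi_i(y)=\chi_i(y')+\rho(y,y')$, then $y'\in T$ by the triangle inequality. Hence $\chi_i$ remains 1-Lipschitz when it is raised on $T$ by a small constant. If $T$ did not meet $A$, this would contradict maximality. So $T$ meets $A$, which is (6). □

Assume (iii), and let $\chi$ be given by Lemma 2. For $x\in X$ let $a_i$ attain the minimum in (6), and let $b$ be the point $a_j$ supplied by (1). Then

$$\bar\chi(x)=\sum_iw_i[\chi_i(a_i)+\rho(x,a_i)]\ge\bar\chi(b)+\sum_iw_i[\rho(x,a_i)-\rho(b,a_i)]\ge0.$$

Thus $\bar\chi=\bar\varphi^+$. The same argument applied to $-\chi$ gives a 1-family $\psi\le\chi$ with $\bar\psi=0$. Where $\bar\varphi\le0$ we have $\psi=\chi\ge\varphi$, and where $\bar\varphi\ge0$ we have $\psi\le\chi=\varphi$. So $S$ has property $B(1)$, and (ii) follows from Lemma 1. Clearly (ii) implies (i).

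Suppose now that (iii) fails, and take a counterexample $a_1,\ldots,a_N,x$ with $N$ minimal. Then $N\ge2$. Maximize $v$ over the pairs $(w,v)$ satisfying

$$w_i\ge0,\qquad\sum_iw_i=1,\qquad\sum_iw_i[\rho(a_i,a_j)-\rho(a_i,x)]\ge v\quad(j=1,\ldots,N).$$

The maximum is positive and is attained at a vertex of this polyhedron. At that vertex all $w_i$ are positive, by the minimality of $N$. A vertex has at least $N+1$ active constraints, so the last $N$ inequalities are equalities. Hence there is a number $D$ such that

$$\sum_iw_i\,\rho(a_i,a_j)=D>\sum_iw_i\,\rho(a_i,x)\qquad\text{for all }j. \tag{7}$$

Define a 1-family on $S$ by

$$\varphi_i(t)=\max_j\,[\rho(a_i,a_j)-\rho(t,a_j)].$$

Then $\varphi_i(a_j)=\rho(a_i,a_j)$. We claim that $\bar\varphi\le D$ on all of $S$.

Fix $t$, and put $B_{ij}=\rho(a_i,a_j)-\rho(t,a_i)-\rho(t,a_j)$. This matrix is symmetric and $B_{ii}\le B_{ij}\le0$. After renumbering, we may assume that $B_{12}$ is a largest entry and that $w_1\ge w_2$. Since $\varphi_i(t)=\rho(t,a_i)+\max_jB_{ij}$,

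$$\varphi_1(t)+\varphi_2(t)=\rho(a_1,a_2)+B_{12}\le\rho(a_1,a_2).$$

Put $w_1'=w_1-w_2$, $w_2'=0$, and $w_i'=w_i$ for $i>2$. Let $b_i$ be a point $a_j$ attaining the maximum in $\varphi_i(t)$. Fewer than $N$ of the $w_i'$ are positive. By the minimality of $N$, some $b\in\{a_1,\ldots,a_N\}$ satisfies $\sum_iw_i'\rho(b_i,b)\le\sum_iw_i'\rho(b_i,t)$. Consequently

$$\bar\varphi(t)\le w_2\,\rho(a_1,a_2)+\sum_iw_i'[\rho(a_i,b_i)-\rho(b_i,b)]\le\sum_iw_i\,\rho(a_i,b)=D,$$

as claimed.

Finally let

$$\mu=\frac1{N-1}\Big(\sum_j\delta_{a_j}-\delta_x\Big),\qquad P_i=\frac1{N-1}\sum_{j\ne i}\delta_{a_j}.$$

Then $W(\mu,P_i)=\rho(a_i,x)/(N-1)$. By (7), every $\nu\in\mathscr P$ satisfies

$$\sum_iw_iW(\nu,P_i)\ge\sum_iw_i\int\varphi_i\,d(P_i-\nu)\ge\frac{ND}{N-1}-D>\sum_iw_iW(\mu,P_i).$$

Thus (i) fails, and Theorem 1 is proved. □

## 4. Proof of Theorem 2

We shall show that $\mathbb R^d$ has property $B(c_0)$. The family of Lemma 2 may now have a negative mean $-p$. Adding $p$ to each member restores the mean, but gives only the Lipschitz constant 2. To do better, we first bound the curvature of $p$ from below (Lemma 3). We then change variables so as to spread the slope of $p$ evenly (Lemma 4). Throughout, put

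$$\beta(s)=\sqrt{2-2s^2}-1.$$

**LEMMA 3.** *Let $Y$ be a random vector with finitely many values, all nonzero. Put $r=|Y|$, $e=Y/r$, $q=Ee$ and $s=|q|$. Suppose that $p>0$ and*

$$E|Y-b|\ge Er+p\qquad\text{for every value }b\text{ of }Y. \tag{8}$$

*Then $s<1/\sqrt2$ and, for every unit vector $u$,*

$$p\,E\,\frac{1-(e\cdot u)^2}{r}\le\beta(s)\,[1-(q\cdot u)^2]. \tag{9}$$

PROOF. For $t>0$ put $\zeta=(1-r/t)^+$, $m=E\zeta$ and $G=E(\zeta/r)$. Let primes refer to an independent copy of $Y$, and let $L=|Y-Y'|$. We first prove the pointwise inequality

$$V:=(L-r)\frac{\zeta'}{r'}+(L-r')\frac{\zeta}{r}+e\cdot e'\le\zeta\zeta'+(1-\zeta)(1-\zeta'). \tag{10}$$

By symmetry assume that $r\ge r'$. With $B=\zeta'r+\zeta r'$, the cosine rule gives

$$rr'V=BL-\tfrac12L^2+\tfrac12(r^2+r'^2)-\zeta'r^2-\zeta r'^2.$$

If $r\le t$, use $BL-\frac12L^2\le\frac12B^2$ to obtain

$$rr'V\le rr'\zeta\zeta'+\tfrac12\big[r^2(1-\zeta')^2+r'^2(1-\zeta)^2\big].$$

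Since $r(1-\zeta')=r'(1-\zeta)=rr'/t$, this is (10). If $r>t$, then $\zeta=0$ and $B\le r-r'\le L$. The expression for $V$ is then at most its value at $L=r-r'$, which is $1-\zeta'$. So (10) holds in this case too.

Take expectations in (10). By (8), $E(L-r\mid Y')\ge p$, and hence

$$2pG+s^2\le m^2+(1-m)^2. \tag{11}$$

As $t$ varies, $m$ takes every value in $(0,1)$. The choice $m=\frac12$ shows that $s^2<\frac12$. Now choose $t$ so that $2m^2=1-s^2$. Then $m>\frac12$, and (11) becomes

$$pG\le m(2m-1)=m\,\beta(s). \tag{12}$$

Let $\tilde r=\min(r,t)$. Then $E\tilde r=t(1-m)$ and $E(1/\tilde r)=G+1/t$. With $\sigma=q\cdot u$, the Jensen and Cauchy–Schwarz inequalities give

$$\frac1{t(1-m)}\le\frac Gm,\qquad E\,\frac{(e\cdot u)^2}{\tilde r}\ge\frac{\sigma^2}{t(1-m)}.$$

Also $1-m-\sigma^2\ge2m^2-m>0$. Therefore

$$E\,\frac{1-(e\cdot u)^2}{r}\le E\,\frac{1-(e\cdot u)^2}{\tilde r}\le G+\frac{1-m-\sigma^2}{t(1-m)}\le\frac Gm\,(1-\sigma^2).$$

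Together with (12), this proves (9). □

The change of variables in the next lemma is a nonlinear relative of the proximal map of Moreau (1965). Its form is taken from the example $p(x)=\sqrt2-\sqrt{1+|x|^2}$, which comes from the uniform distribution on a sphere of high dimension. In that example it traverses the graph of $p$ along each radius at the constant speed $\sqrt2$, measured as in (14).

**LEMMA 4.** *Let $p$ be continuous on $\mathbb R^d$, with $\Omega=\{p>0\}$ bounded. Assume that $p$ is $C^2$ near $\overline\Omega$ and that $\nabla p\ne0$ on $\partial\Omega$. Assume also that, at each point of $\Omega$, the gradient $q=\nabla p$ satisfies $|q|<1/\sqrt2$ and the matrix*

$$H=p\,\nabla^2p+\beta(|q|)\,(I-qq^T) \tag{13}$$

*is nonnegative definite. Then there is a map $T:\mathbb R^d\to\mathbb R^d$, equal to the identity outside $\Omega$ and mapping $\Omega$ into $\Omega$, such that for all $z,z'$*

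$$|Tz-z|\le p^+(Tz),\qquad |Tz-Tz'|+|p^+(Tz)-p^+(Tz')|\le c_0\,|z-z'|. \tag{14}$$

PROOF. Put $\kappa=\sqrt2-1$, so that $\kappa^2+2\kappa=1$ and $1/\kappa=\sqrt2+1$. Write $s\in[0,1/\sqrt2)$ as $s=2\tau/(1+\tau^2)$ with $\tau\in[0,\kappa)$, and define

$$g(s)=\frac{\sqrt2\,\kappa\tau}{\kappa+\tau},\qquad\Gamma(q)=g(|q|)\frac q{|q|},\qquad\Gamma(0)=0.$$

Then $|\Gamma|<1$, and $\Gamma$ is $C^1$ with $\Gamma'(0)=I/\sqrt2$. Let

$$Z(x)=x+p(x)\,\Gamma(\nabla p(x))\quad\text{for }x\in\Omega,\qquad Z(x)=x\quad\text{otherwise}.$$

The map $Z$ is continuous. We shall show that it is invertible and take $T=Z^{-1}$.

*The derivative of $Z$.* Fix $x\in\Omega$ and let $s=|q|$. If $s=0$, read the formulas below as limits, with any direction in place of that of $q$. The symmetric matrix $\Gamma'(q)$ has eigenvalue $g'(s)$ along $q$ and eigenvalue $g(s)/s$ on the orthogonal complement. Direct calculation gives

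$$\frac gs=\frac{\kappa(1+\tau^2)}{\sqrt2\,(\kappa+\tau)},\qquad\lambda:=\frac{g/s}{g'}=\Big(1+\frac\tau\kappa\Big)\frac{1-\tau^2}{1+\tau^2},\qquad\beta=\frac{\kappa^2-\tau^2}{\kappa(1+\tau^2)}.$$

By (13),

$$Z'=J+\Gamma'H,\qquad\text{where }J=I+\Gamma q^T-\beta\,\Gamma'(I-qq^T).$$

The matrix $\sqrt2\,J$ has eigenvalue $a$ along $q$ and eigenvalue $b$ on the orthogonal complement, where

$$a=\sqrt2\,[1+gs-\beta(1-s^2)g']=\sqrt2+\frac{4\kappa\tau^2-\kappa(\kappa-\tau)(1-\tau^2)}{(\kappa+\tau)(1+\tau^2)}=1+s,$$

$$b=\sqrt2\,[1-\beta g/s]=1+\tau.$$

Both $\Gamma'$ and $(\Gamma')^{-1}J+H$ are symmetric and positive definite. Their product is $Z'$, so $\det Z'>0$.

*A lower bound for $Z'$.* Let $u=u_1+u_2$ be a unit vector, with $u_1$ parallel and $u_2$ orthogonal to $q$. Put $y=|u_1|$, $\xi=1-y^2$ and $v=\lambda u_1+u_2$. Then $\Gamma'v=(g/s)u$, and so

$$v\cdot Z'u=v\cdot Ju+(g/s)\,u\cdot Hu\ge v\cdot Ju.$$

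The Cauchy–Schwarz inequality and Lagrange's identity now yield

$$2|Z'u|^2\ge\frac{(\lambda ay^2+b\xi)^2}{\lambda^2y^2+\xi}=a^2y^2+b^2\xi-\frac{y^2\xi(\lambda b-a)^2}{\lambda^2y^2+\xi}\ge a^2y^2+b^2\xi-\Big(b-\frac a\lambda\Big)^2\xi.$$

We have the identity

$$a^2y^2+b^2\xi=(1+sy)^2+(b^2-a)\,\xi+s(1-y)^2.$$

Moreover $b^2-a=\tau^2a\ge\tau^2$ and $1-y\ge\xi/2$. Hence

$$2|Z'u|^2\ge(1+sy)^2-\Delta\xi+\tfrac14s\xi^2,\qquad\text{where }\Delta=\Big(b-\frac a\lambda\Big)^2-\tau^2. \tag{15}$$

To bound $\Delta$, put $\eta=\sqrt2\,\tau-\tau^2/\kappa\ge0$. Since $(1+\tau/\kappa)(1-\tau)=1+\eta$,

$$b-\frac a\lambda=\frac{(1+\tau)\,\eta}{1+\eta}.$$

If $\eta\le\tau$, this is at most $\tau$, and $\Delta\le0$. If $\eta>\tau$, then $0<\tau<\kappa^2$ and

$$0<\Delta\le\eta^2-\tau^2=\tau^2(1-\tau/\kappa^2)(1-\tau).$$

In that case, using $(1-\tau)^2(1+\tau^2)\le1$ and $\kappa^6<0.0051$,

$$\Delta\xi-\tfrac14s\xi^2\le\frac{\Delta^2}s\le\tfrac12\tau^3(1-\tau/\kappa^2)^2\le\tfrac12\kappa^6\big(\tfrac35\big)^3\big(\tfrac25\big)^2<10^{-4}.$$

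In both cases (15) gives $2|Z'u|^2\ge(1-10^{-4})(1+sy)^2$. Since $sy=|q\cdot u|$, we have proved that on $\Omega$

$$|u|+|\nabla p\cdot u|\le c_0\,|Z'u|\qquad\text{for all }u\in\mathbb R^d. \tag{16}$$

*Inversion.* The map $Z$ has positive Jacobian in $\Omega$ and is the identity on $\partial\Omega$. For $z\notin\partial\Omega$, the number of solutions of $Z(x)=z$ in $\Omega$ is therefore the Brouwer degree of the identity on $\Omega$ at $z$ [Deimling (1985), Chapter 1]. This is 1 for $z\in\Omega$ and 0 for $z\notin\overline\Omega$. Thus the open set $Z(\Omega)$ lies in the interior of $\overline\Omega$. That interior is $\Omega$, because $\nabla p\ne0$ on $\partial\Omega$. It follows that $Z$ is a $C^1$ diffeomorphism of $\Omega$ and a homeomorphism of $\mathbb R^d$.

Let $T=Z^{-1}$. The first inequality in (14) follows from $|\Gamma|<1$. The second follows from (16) and continuity if the open segment from $z$ to $z'$ lies in $\Omega$. It is trivial if neither $z$ nor $z'$ is in $\Omega$. In the remaining case, cut the segment at its first and last points outside $\Omega$ and add the three estimates. □

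**LEMMA 5.** *For every 1-family $\varphi$ on a finite set $X\subset\mathbb R^d$ there is a $c_0$-family $\psi\ge\varphi$ on $X$ with $\bar\psi=\bar\varphi^+$.*

PROOF. Take $\chi$ and $A$ from Lemma 2, and extend $\chi$ to $\mathbb R^d$ by (6). Note that $\bar\chi^+=\bar\varphi^+$ on $X$. For $0<\varepsilon'<\varepsilon$ put

$$\chi_i^\varepsilon(x)=\varepsilon'-\varepsilon\log\Big(\frac1{|A|}\sum_{a\in A}\exp\Big\{-\frac{\chi_i(a)+|x-a|}\varepsilon\Big\}\Big),\qquad p=-\sum_iw_i\chi_i^\varepsilon.$$

The functions $\chi_i^\varepsilon$ are 1-Lipschitz and smooth outside $A$, and

$$\chi_i<\chi_i^\varepsilon\le\chi_i+\varepsilon(1+\log|A|).$$

The function $p$ is negative on $A$ and tends to $-\infty$ at infinity. So $\Omega=\{p>0\}$ is bounded and its closure misses $A$. By Sard's theorem we can choose $\varepsilon'$ so that $\nabla p\ne0$ on $\partial\Omega$.

Fix $x\in\Omega$. Let $\pi_i$ be the probability distribution on $A$ proportional to the exponentials in the definition of $\chi_i^\varepsilon(x)$. Draw $(i,a)$ with probability $w_i\pi_i(a)$, and put $Y=a-x$, $r=|Y|$ and $e=Y/r$. Differentiation gives

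$$\nabla p(x)=Ee,\qquad\nabla^2p(x)=-E\,\frac{I-ee^T}r+\frac1\varepsilon\,E\operatorname{Cov}(e\mid i). \tag{17}$$

The entropy of $\pi_i$ is at most $\log|A|$, so $\chi_i^\varepsilon(x)\ge E[\chi_i(a)+r\mid i]$. For each $b\in A$ we have $\chi_i(a)\ge\chi_i(b)-|a-b|$ and $\bar\chi(b)\ge0$. Hence

$$p(x)\le E|a-b|-Er\qquad\text{for all }b\in A.$$

Thus (8) holds. By Lemma 3 and (17), the function $p$ satisfies all the assumptions of Lemma 4.

Let $T$ be the map given by that lemma, and define

$$\psi_i^\varepsilon(z)=\chi_i^\varepsilon(Tz)+p^+(Tz).$$

By (14), this is a $c_0$-family and $\psi^\varepsilon\ge\chi^\varepsilon\ge\chi$. Its mean is $0$ on $\Omega$ and $-p$ elsewhere. The mean therefore equals $(-p)^+$, which tends to $\bar\chi^+$ as $\varepsilon\to0$. In particular, the families $\psi^\varepsilon$ stay bounded on $X$. Any limit point has the required properties. □

We can now verify property $B(c_0)$. Let $\varphi$ be a 1-family on $\mathbb R^d$ and let $X$ be finite. For each pair of points of $X$ at which $\bar\varphi$ has strictly opposite signs, choose a zero of $\bar\varphi$ on the segment joining them. Let $X'$ consist of $X$ and these zeros. Lemma 5, applied on $X'$ to $\varphi$ and to $-\varphi$, gives $c_0$-families $\psi'\ge\varphi$ and $\psi''\le\varphi$ with means $\max(\bar\varphi,0)$ and $\min(\bar\varphi,0)$. Both agree with $\varphi$ at the zeros of $\bar\varphi$.

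Put $\psi=\psi'$ where $\bar\varphi\le0$ and $\psi=\psi''$ where $\bar\varphi\ge0$. Then (4) holds. For two points of $X$ with opposite signs, the Lipschitz bound follows by passing through the chosen zero. So $\psi$ is a $c_0$-family on $X$.

By Lemma 1, for each $\hat f\in\mathscr F^1$ the set

$$\mathscr T(\hat f)=\{h\in\mathscr F^*:\ h\le\hat f^+,\ \ W(h,f)\le c_0W(\hat f,f)\text{ for all }f\in\mathscr F^*\}$$

is nonempty. Each of its members satisfies $(h-f)^+\le(\hat f-f)^+$. Since $h-f$ and $\hat f-f$ both integrate to zero, this gives the second inequality in (2).

It remains to make a measurable choice. The sets $\mathscr T(\hat f)$ are closed. Let $U$ be a closed ball in $L_1((1+|t|)\,dt)$, and suppose that $\hat f_k\to\hat f$ and $h_k\in\mathscr T(\hat f_k)\cap U$. Then $h_k-\min(h_k,\hat f^+)\to0$ in norm, and the order interval $[0,\hat f^+]$ is weakly compact. So a subsequence of $(h_k)$ converges weakly. Its limit lies in $\mathscr T(\hat f)\cap U$, because $W$ is norm continuous and weakly lower semicontinuous. Thus $\{\hat f:\mathscr T(\hat f)\cap U\ne\emptyset\}$ is closed.

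Every open set is a countable union of closed balls, so the corresponding set is Borel when $U$ is open. This is the hypothesis of the selection theorem of Kuratowski and Ryll-Nardzewski (1965) for maps with nonempty closed values in a complete separable metric space. It gives a Borel map with $f^*\in\mathscr T(\hat f)$, which proves (i).

To prove (ii), fix $\eta\in(0,\frac12)$. Let $K$ be a smooth density supported in $\{|t|\le\eta/2\}$. Let $f_0$ be a smooth, compactly supported density which vanishes for $|t|\le1-\eta$ and is positive for $1-\eta/2\le|t|\le1+\eta/2$. There is a constant $C$ such that $K(\cdot-\theta)\le Cf_0$ for all unit vectors $\theta$. For $0<\delta<1/C$ put

$$f_\theta=(1+\delta)f_0-\delta K(\cdot-\theta),\qquad\hat f=(1+\delta)f_0-\delta K,$$

and let $\mathscr F_0=\{f_\theta:|\theta|=1\}$. Then $f_\theta\ge(1-C\delta)f_0$, and $W(\hat f,f_\theta)=\delta$ for all $\theta$.

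The functions

$$\varphi_\theta(t)=(1-\eta)\,\Big|\frac t{\max(|t|,1-\eta)}-\theta\Big|$$

are 1-Lipschitz, and $\varphi_\theta(\theta)=0$. Let $d\theta$ denote the uniform distribution on the sphere. The average $\int\varphi_\theta(t)\,d\theta$ equals $(1-\eta)\gamma_d$ for $|t|\ge1-\eta$, and by convexity it is no larger elsewhere. Hence, for every $\nu\in\mathscr P$,

$$\int W(\nu,f_\theta)\,d\theta\ge(1+\delta)(1-\eta)\gamma_d-\tfrac12\delta\eta-(1-\eta)\gamma_d=\delta\big[(1-\eta)\gamma_d-\tfrac12\eta\big].$$

The density of the sample under $f_\theta$ is at least $(1-C\delta)^n$ times its density under $f_0$. Every bona fide estimator $\bar f$ therefore satisfies

$$\sup_\theta R(\bar f,f_\theta)\ge(1-C\delta)^n\,E_{f_0}\int W(\bar f,f_\theta)\,d\theta\ge(1-C\delta)^n\big[(1-\eta)\gamma_d-\tfrac12\eta\big]\,\delta.$$

Taking first $\eta$ and then $\delta$ small enough gives (3). □
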